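\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\nf}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\nop}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\nt}[1]{\lVert#1\rVert_2}
\newcommand{\Ms}{\mathbf{M}^\star}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
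\newcommand{\mI}{\mathbf{I}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\proj}{\boldsymbol{\Pi}}
\newcommand{\Descent}{\mathsf{Descent}}
\newcommand{\Denoise}{\mathsf{Denoise}}
\newcommand{\Regress}{\mathsf{Regress}}
\newcommand{\Fix}{\mathsf{Fix}}

\title{Matrix Completion in Near-Verification Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kelner, Li, Liu, Sidford and Tian proved that a rank-$r$ matrix in $\R^{m\times n}$, $m\ge n$, with regular row and column spans can be completed from $mr^{1+o(1)}$ random entries in $mr^{2+o(1)}$ time, up to logarithmic factors. Under arbitrary noise of Frobenius norm $\Delta$, their error is $r^{1.5+o(1)}\Delta$. We give a short proof of their main theorem, for all values of its parameters.

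We keep their outer loop, which improves an estimate on a large submatrix and then repairs the rest. Their repair step relies on error sparsification, column testing and the solution of the Kadison--Singer problem. Ours consists of two regressions and one eigendecomposition. The only non-elementary results we quote are the matrix Bernstein inequality and the standard guarantee for the power method. The argument also strengthens the theorem: the $r^{o(1)}$ factors disappear, and the error is $O(\Delta)$.
\end{abstract}

\section{Introduction}

In matrix completion we see a small random set of entries of $\Ms+\mN$, where $\Ms\in\R^{m\times n}$ has rank $r$ and $\mN$ is noise, and we wish to approximate $\Ms$. We take $m\ge n$. The noise is fixed before the entries are sampled and is arbitrary subject to $\nf{\mN}\le\Delta$.

\paragraph{Structural assumptions.}
A sparse sample will miss a matrix supported on a few entries, so the row and column spans of $\Ms$ must be spread out in some sense. The classical requirement \cite{CR09} is incoherence: an $r$-dimensional subspace $V\subseteq\R^d$ is \emph{$\mu$-incoherent} if $\nt{\proj_Ve_i}^2\le\mu r/d$ for every $i$, where $\proj_V$ is the orthogonal projection onto $V$. Kelner, Li, Liu, Sidford and Tian \cite{KLL23} proposed a condition on sets of coordinates.

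\begin{definition}[Regular subspace, \cite{KLL23}]\label{def:regular}
A subspace $V\subseteq\R^d$ is \emph{$(\alpha,\beta)$-regular} if $\nt{(\mI-\proj_V)v}\ge\beta\nt{v}$ whenever $v$ has at most $\alpha d$ nonzero coordinates.
\end{definition}

Regularity permits very coherent subspaces. For example, the span of $e_1+d^{-1/2}(1,\dots,1)$ is $(\frac12,\frac13)$-regular, but is $\mu$-incoherent only for $\mu\ge d/2$.

\paragraph{Performance of matrix completion algorithms.}
Nuclear norm minimization needs nearly the fewest possible samples \cite{Rec11}, but it is slow, and its error bound under arbitrary noise grows with the dimension \cite{CP10}. For constant $\alpha$ and $\beta$, the algorithm of \cite{KLL23} uses about $mr$ samples, has dimension-free error, and takes about $mr^2$ time. This is the time needed to evaluate a rank-$r$ factorization on the samples, that is, to verify an answer. The proof runs through some two dozen lemmas and the theorem of Marcus, Spielman and Srivastava \cite{MSS15}. We address two questions.
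\begin{enumerate}
\item Does this theorem have a short and elementary proof?
\item Are the $r^{o(1)}$ overhead in its cost and the $r^{1.5}$ overhead in its error necessary?
\end{enumerate}

\subsection{Our results}

One argument answers both questions.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]
Let $\Ms$ have rank $r$ and $(\alpha,\beta)$-regular row and column spans. From $\widetilde O(mr/\alpha)$ random entries of $\Ms+\mN$, one can compute in time $\widetilde O(mr^2/\alpha)$ a rank-$r$ matrix which, with high probability, is within $O(\Delta/\beta^4)$ of $\Ms$ in Frobenius norm.
\end{theorem}

Here $\widetilde O$ hides factors polylogarithmic in $m$, $1/\beta$, $\nf{\Ms}/\Delta$ and the inverse failure probability. The error bound hides only a universal constant. Corollary~\ref{cor:source} derives the main theorem of \cite{KLL23} (Theorem~3 there) with its full dependence on all parameters. Table~\ref{tab:compare} shows the two most familiar cases.

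\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
Spans & Result & Samples & Time & Error\\
\hline
regular & \cite{KLL23} & $mr^{1+o(1)}$ & $mr^{2+o(1)}$ & $r^{1.5+o(1)}\Delta$\\
 & Theorem~\ref{thm:main} & $mr$ & $mr^2$ & $\Delta$\\
\hline
incoherent & \cite{KLL23} & $mr^{2+o(1)}$ & $mr^{3+o(1)}$ & $r^{1.5+o(1)}\Delta$\\
 & \cite{CLY26,Har26} & $mr$ & $mr^2$ & noiseless setting\\
 & Corollary~\ref{cor:incoherent} & $mr^2$ & $mr^3$ & $\Delta$\\
\hline
\end{tabular}
\caption{Guarantees for constant $\alpha,\beta$ or constant $\mu$. Constants are omitted, as are logarithmic factors in the samples and time. The results of \cite{CLY26} are stated for $m=n$.}
\label{tab:compare}
\end{table}

\subsection{Related work}

The closest work is \cite{KLL23}, and we owe it the plan of the algorithm. This includes alternating partial completion with repair, clipping the residual and dropping its heavy rows and columns, exempting an unknown set of indices from the error, and splitting the error into a part of small Frobenius norm and a part of small operator norm. Our Lemmas~\ref{lem:split} and~\ref{lem:regular} are versions of its Lemmas~1 and~2, and our Lemma~\ref{lem:denoise} uses the ideas of its Lemmas~8 and~9. We prove all three here, and use no result of \cite{KLL23} as a black box.

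The same authors later treated semi-random observations, with a polynomial dependence on $r$ \cite{KLL24}. More recently, Cai, Lu and You \cite{CLY26} and Hariri \cite{Har26} gave fast algorithms whose sample complexity is linear in $\mu r$. Their main recovery theorems concern exact observations of incoherent matrices. In that setting they are better than Corollary~\ref{cor:incoherent} by a factor of about $r$, but they do not cover regular spans or arbitrary noise. We know of no other proof of the main theorem of \cite{KLL23}.

Several of our steps have older precedents. The descent step is a form of singular value projection \cite{JMD10,JN15}, and trimming before a spectral step goes back to \cite{KMO10}. Regressing on the two sides in turn is alternating minimization \cite{JNS13}, where Hardt \cite{Har14} also takes medians of independent updates. Cohen et al.\ \cite{CLM15} showed that reweighting a few rows makes all leverage scores small, which motivated Section~\ref{ssec:regress}. Section~\ref{ssec:glue} is a stabilized skeleton (CUR) approximation \cite{GTZ97}; see \cite{CCZ16,HH21} for other perturbation bounds.

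\subsection{Overview of approach}

The algorithm works in phases, each of which halves the Frobenius error. A phase makes $K=O(\log\frac2\beta)$ descent steps on a shrinking submatrix, and then recovers the full matrix while losing a factor $O(\beta^{-4})$.

\paragraph{Partial matrix completion.}
The residual may have large entries that the samples miss. For this reason \cite{KLL23} exempts unknown sets of both rows and columns from the error, and much of its proof goes into finding columns that can be trusted. Our main observation is that it suffices to exempt \emph{columns only}. Outside its few columns of high leverage, each entry of a low-rank residual is small compared with the norm of its row. A row that survives trimming has few clipped entries, so clipping changes it by a small fraction of its norm.

We also avoid exponential growth of the rank. The matrix that equals the iterate $\mX$ on the exempt columns and $\Ms$ elsewhere has rank at most $\operatorname{rank}(\mX)+r$, and we truncate to that rank.

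\paragraph{From partial completion to full completion.}
Unknown bad columns never need to be identified. By regularity, the column span of $\mX$ nearly contains \emph{all} columns of $\Ms$ on the surviving rows, so we can regress onto it. Regression from uniform samples needs small leverage scores. We drop the rows of high leverage, take one gradient step, and repeat. This contracts the error on the remaining rows however ill-conditioned they are, because $x(1-x^2)<0.4$ on $[0,1]$.

One regression recovers most rows in full, and a second recovers most columns in full. The missing corner is then determined by linear algebra. To make that step stable, we discard the negative eigenspace of a difference of two Gram matrices.

\section{Preliminaries}

\paragraph{General notation.}
We write $\mA_{S,T}$, $\mA_{S:}$ and $\mA_{:T}$ for restrictions to rows $S$ and columns $T$, $\mA^\dagger$ for the pseudoinverse, and $\sigma_i(\mA)$ for the $i$th largest singular value. For a set $\Omega$ of positions, $\mA_\Omega$ agrees with $\mA$ on $\Omega$ and is zero elsewhere. A \emph{line} is a row or a column.

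``Rank-$\ell$'' means of rank at most $\ell$, and our algorithms store such matrices as products of two factors of width $\ell$. We work in exact arithmetic and, like \cite{KLL23}, charge $O(m\ell^2)$ for an SVD of such a product. If $\mA$ is rank-$\ell$, then replacing $\mZ$ by its best rank-$\ell$ approximation at most doubles $\nf{\mZ-\mA}$, by the triangle inequality.

\paragraph{Parameters.}
Throughout, $\Mh=\Ms+\mN\in\R^{m\times n}$, where $m\ge n\ge r\ge1$, $\Ms$ is rank-$r$, $\nf{\mN}\le\Delta$ and $\Delta>0$. Given $\alpha,\beta,\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
K=\Big\lceil\log_2\frac{1000}{\beta^4}\Big\rceil,\qquad
L=\log\frac{2m}{\delta},\qquad
k=(K+1)r,\qquad
s=\frac{\alpha n}{10^5K^2},\qquad
\theta=\frac ks.
\end{equation}
Here $k$ bounds the rank of every iterate and $\theta$ is a threshold for leverage. Note that $Ks\le\alpha n/2$. We let $C$ be a large universal constant. In Sections~\ref{sec:partial} and~\ref{sec:fix} we assume $CK\theta L\le1$, which implies $K\le n$; otherwise Theorem~\ref{thm:main} observes the whole matrix.

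An event holds \emph{with high probability} (w.h.p.) if, conditionally on the past, it fails with probability at most $e^{-cL}$, where $c$ can be made any constant by increasing $C$. This notion survives a union bound over $\mathrm{poly}(m)$ events.

\paragraph{Observation model.}
The oracle $\mathcal O_p(\Mh)$ reveals each entry independently with probability $p$. A \emph{batch of rate $q$} is the set of positions revealed by a fresh call to $\mathcal O_q(\Mh)$. When a subroutine \emph{drops} a line, it deletes that line from all its matrices and ignores samples in it. The numbers $m$, $n$ and \eqref{eq:params} keep their values.

\begin{lemma}\label{lem:split}
One call to $\mathcal O_p$ can simulate independent batches of any prescribed rates $q_1,\dots,q_I$ with $\sum_iq_i\le p$.
\end{lemma}
\begin{proof}
Each position should receive a random set of labels, containing each $i$ independently with probability $q_i$. This set is nonempty with some probability $q\le p$. Keep each revealed position with probability $q/p$, and draw its label set conditioned on being nonempty. The labels can be drawn in increasing order, in $O(\log 2I)$ time each, by binary search in the prefix products of the numbers $1-q_i$.
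\end{proof}

\paragraph{Subspaces.}
The \emph{leverage} of coordinate $i$ in a subspace $V$ is $\nt{\proj_Ve_i}^2$, the squared norm of row $i$ of an orthonormal basis matrix. Leverages sum to $\dim V$. So if $\dim V\le k$, at most $s$ coordinates have leverage above $\theta$. Every other coordinate satisfies
\begin{equation}\label{eq:leverage}
v_i^2=\langle v,\proj_Ve_i\rangle^2\le\theta\nt{v}^2\qquad\text{for all }v\in V.
\end{equation}
We use regularity in the following form, usually summed over the rows or columns of a matrix.

\begin{lemma}\label{lem:regular}
$V\subseteq\R^d$ is $(\alpha,\beta)$-regular if and only if $\nt{v_T}\ge\beta\nt{v}$ for all $v\in V$ and all sets $T$ that omit at most $\alpha d$ coordinates.
\end{lemma}
\begin{proof}
Let $\mP$ project onto the omitted coordinates. By Pythagoras, Definition~\ref{def:regular} says $\nop{\proj_V\mP}^2\le1-\beta^2$ for all such $\mP$, and the stated condition says $\nop{\mP\proj_V}^2\le1-\beta^2$. The two matrices are transposes.
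\end{proof}

\paragraph{Concentration and the power method.}
We quote two standard results.

\begin{fact}[Matrix Bernstein, {\cite[Theorem 1.6.2]{Tro15}}]\label{fact:bernstein}
Let $\mZ_i$ be independent, mean-zero $d_1\times d_2$ random matrices with $\nop{\mZ_i}\le b$. If $\sum_i\E\mZ_i\mZ_i^\top$ and $\sum_i\E\mZ_i^\top\mZ_i$ have operator norm at most $w$, then for $u>0$,
\[
\Pr\Big[\nop{\textstyle\sum_i\mZ_i}\ge u\Big]\le(d_1+d_2)\exp\Big(-\frac{u^2}{2w+2bu/3}\Big).
\]
\end{fact}

\begin{fact}[Power method, {\cite[Theorems 9.2 and 10.6]{HMT11}}]\label{fact:power}
Let $\mZ$ have at most $m$ rows and columns, let $\boldsymbol\Gamma$ be a standard Gaussian matrix with $2h\ge4$ columns, and let $\proj$ project onto the column span of $(\mZ\mZ^\top)^j\mZ\boldsymbol\Gamma$. Then
$\E\nop{\mZ-\proj\mZ}^{2j+1}\le6\sqrt m\,\sigma_{h+1}(\mZ)^{2j+1}$.
\end{fact}

(If $2h$ exceeds a dimension of $\mZ$, then $\proj\mZ=\mZ$ almost surely.) For $j=\lceil CL\rceil$, Markov's inequality gives $\nop{\mZ-\proj\mZ}\le2\sigma_{h+1}(\mZ)$ w.h.p.

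\section{Partial matrix completion}\label{sec:partial}

This section does not use regularity, and it applies equally to any submatrix of $\Mh$. We measure progress as follows.

\begin{definition}
$\mX$ is \emph{$(\eps,b)$-close} to $\Ms$ if there is a set $B$ of at most $b$ columns such that $\nf{[\mX-\Ms]_{:B^c}}\le\eps$. The algorithm does not know $B$.
\end{definition}

\begin{proposition}\label{prop:descent}
Let $1\le t\le K$ and $\eps\ge100\Delta$, and let $\mX$ be rank-$tr$ and $(\eps,(t-1)s)$-close to $\Ms$. W.h.p., Algorithm~\ref{alg:descent} drops at most $\frac{\alpha n}{2K}$ rows and at most $\frac{\alpha n}{2K}$ columns, and returns a rank-$(t+1)r$ matrix that is $(\frac\eps2,ts)$-close to the remaining submatrix of $\Ms$. It uses three batches of rate $C\theta L$. If they hold $z$ entries in total, it takes time $O((z+mk)kL)$.
\end{proposition}

\begin{algorithm}[ht]
\DontPrintSemicolon
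\caption{$\Descent(\mX,\eps,t)$}\label{alg:descent}
$\eta\gets\eps/100$,\quad $\rho\gets\eta/\sqrt{Ks}$,\quad $\tau\gets100\rho\sqrt\theta$,\quad $q\gets C\theta L$\;
Let $\mR$ be $\Mh-\mX$ with its entries clipped to $[-\tau,\tau]$, evaluated only where sampled\;
Draw a batch $\Omega$ of rate $q$ and drop each column $j$ with $\frac1q\nt{[\mR_\Omega]_{:j}}^2>\rho^2/2$\label{line:cols}\;
Draw a new batch $\Omega$ of rate $q$ and drop each row $i$ with $\frac1q\nt{[\mR_\Omega]_{i:}}^2>\rho^2/2$\label{line:rows}\;
Draw a new batch $\Omega$ of rate $q$ and \Return{$\Denoise(\mX+\frac1q\mR_\Omega,\,(t+1)r)$} (Lemma~\ref{lem:denoise})\;
\end{algorithm}

\subsection{Row and column removal}

\begin{lemma}\label{lem:trim}
In the setting of Proposition~\ref{prop:descent}, w.h.p.\ Lines~\ref{line:cols} and~\ref{line:rows} each drop at most $\frac{\alpha n}{2K}$ lines, and afterwards every line of $\mR$ has norm at most $\rho$.
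\end{lemma}
\begin{proof}
Consider a line whose squared norm is $\nu$ when it is tested. Its estimate is a sum of independent terms in $[0,\tau^2/q]$, with mean $\nu$ and variance at most $\tau^2\nu/q$. Since $q\rho^2/\tau^2=CL/10^4$, the scalar case of Fact~\ref{fact:bernstein} shows that w.h.p.\ every estimate errs by at most $\frac14\max(\nu,\rho^2)$. Hence kept lines have $\nu\le\rho^2$, and dropped lines have $\nu>\rho^2/4$.

Let $B$ witness the closeness of $\mX$, so $|B|\le Ks=\eta^2/\rho^2$. Outside $B$, the Frobenius norm of $\mR$ is at most $\eps+\Delta\le1.01\eps$. Thus at most $|B|+4(1.01\eps)^2/\rho^2\le5\eps^2/\rho^2$ columns are dropped. After that, $\nf{\mR}^2\le(1.01\eps)^2+|B|\rho^2\le\frac54\eps^2$, so at most $5\eps^2/\rho^2$ rows are dropped. Finally, $5\eps^2/\rho^2=5\cdot10^4Ks=\frac{\alpha n}{2K}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:descent}}

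We first describe the last line of Algorithm~\ref{alg:descent}.

\begin{lemma}\label{lem:denoise}
Let $\mZ=\mA+\mF+\mG$, where $\mA$ is rank-$\ell$, $\nf{\mF}\le\zeta$ and $\nop{\mG}\le\zeta/\sqrt\ell$. There is a procedure $\Denoise(\mZ,\ell)$ that w.h.p.\ returns a rank-$\ell$ matrix within $25\zeta$ of $\mA$ in Frobenius norm. It uses $O(\ell L)$ products of $\mZ$ or $\mZ^\top$ with vectors, and $O(m\ell^2)$ further time.
\end{lemma}
\begin{proof}
By Weyl's inequality, $\sigma_{2\ell+1}(\mZ)\le\sigma_{\ell+1}(\mF)+\nop{\mG}\le2\zeta/\sqrt\ell$. Fact~\ref{fact:power} with $h=2\ell$ gives a rank-$4\ell$ matrix $\mZ'$ with $\nop{\mZ'-\mZ}\le4\zeta/\sqrt\ell$ w.h.p. So $\mZ'-\mA$ is the sum of $\mF$ and a matrix of operator norm at most $5\zeta/\sqrt\ell$. Projecting both summands onto the column span of $\mZ'-\mA$, which has dimension at most $5\ell$, gives $\nf{\mZ'-\mA}\le(1+5\sqrt5)\zeta\le12.5\zeta$. Return the best rank-$\ell$ approximation of $\mZ'$.
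\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Let $B$ witness the closeness of $\mX$. Let $\mE$ be $\Ms-\mX$, before any dropping, with the columns in $B$ set to zero. Then $\nf{\mE}\le\eps$ and $\mE$ is rank-$k$. Form $B'$ by adding to $B$ the columns with leverage above $\theta$ in the row span of $\mE$. Then $|B'|\le ts$, and \eqref{eq:leverage} gives
\begin{equation}\label{eq:flat}
\mE_{ij}^2\le\theta\nt{\mE_{i:}}^2\qquad\text{for all $i$ and all }j\notin B'.
\end{equation}
Condition on Lemma~\ref{lem:trim}. On the remaining submatrix, let $\mA$ equal $\mX$ on the columns in $B'$ and $\Ms$ on the others. Its rank is at most $\ell=(t+1)r\le k$. We write
\[
\mX+\tfrac1q\mR_\Omega=\mA+\mF+\mG,\qquad \mF=\mX+\mR-\mA,\qquad\mG=\tfrac1q\mR_\Omega-\mR .
\]

\emph{Bounding $\mF$.} On the columns in $B'$ we have $\mF=\mR$, so they contribute at most $Ks\rho^2=\eta^2$ to $\nf{\mF}^2$. On the other columns, $\mF_{ij}=\mR_{ij}-\mE_{ij}$ and $\mR_{ij}=\lambda(\mE_{ij}+\mN_{ij})$ for some $\lambda\in[0,1]$, with $\lambda=1$ unless the entry was clipped. Thus $\mF_{ij}=\lambda\mN_{ij}-(1-\lambda)\mE_{ij}$, and by convexity
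\[
\mF_{ij}^2\le\mN_{ij}^2+\mE_{ij}^2\cdot\mathbf 1[(i,j)\text{ was clipped}].
\]
Each remaining row of $\mR$ has norm at most $\rho$, so it has at most $\rho^2/\tau^2=10^{-4}/\theta$ clipped entries. By \eqref{eq:flat}, the last terms therefore sum to at most $10^{-4}\nf{\mE}^2\le\eta^2$. Altogether $\nf{\mF}^2\le2\eta^2+\Delta^2\le(2\eta)^2$.

\emph{Bounding $\mG$.} Write $\mG$ as a sum of independent matrices, one for each entry. The entries of $\mR$ are at most $\tau$ in magnitude and its lines have norm at most $\rho$, so Fact~\ref{fact:bernstein} applies with $b=\tau/q$ and $w=\rho^2/q$. It gives
\[
\Pr\big[\nop{\mG}\ge\rho/\sqrt\theta\big]\le2m\exp\Big(-\frac{q}{70\theta}\Big).
\]
So w.h.p.\ $\nop{\mG}\le\rho/\sqrt\theta=\eta/\sqrt{Kk}\le\eta/\sqrt\ell$.

By Lemma~\ref{lem:denoise} with $\zeta=2\eta$, the output is within $50\eta=\eps/2$ of $\mA$, which equals $\Ms$ outside $B'$. For the runtime, an entry of $\mR$ costs $O(k)$, and multiplying $\mX+\frac1q\mR_\Omega$ or its transpose by a vector costs $O(z+mk)$.
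\end{proof}

\section{Recovering dropped subsets}\label{sec:fix}

From now on $\Ms$ has $(\alpha,\beta)$-regular row and column spans. The next result turns the output of $K$ descent steps into an estimate of the whole matrix. The estimate $\mX_0$ from before those steps serves as a warm start.

\begin{proposition}\label{prop:fix}
Let $\xi\ge\Delta$, and let $S$ and $T$ omit at most $\frac{\alpha n}2$ rows and columns respectively. Let $\mX\in\R^{S\times T}$ be rank-$k$ and $(\xi,\frac{\alpha n}2)$-close to $\Ms_{S,T}$, and let $\mX_0\in\R^{m\times n}$ be rank-$r$ with $\nf{\mX_0-\Ms}\le2^K\xi$. There is a procedure $\Fix(\mX,\mX_0)$ that w.h.p.\ returns a rank-$r$ matrix $\mX'\in\R^{m\times n}$ with
\[
\nf{\mX'-\Ms}\le500\,\xi/\beta^4 .
\]
It uses $2K\lceil CL\rceil$ batches of rate $400\theta$. If they hold $z$ entries in total, it takes time $O((z+Kmk)kL)$.
\end{proposition}

We analyze regression in Section~\ref{ssec:regress}, fill in the missing corner in Section~\ref{ssec:glue}, and combine the two in Section~\ref{ssec:fixproof}.

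\subsection{Regression onto an arbitrary subspace}\label{ssec:regress}

The following lemma assumes no regularity of either $U$ or $\Ms$. It applies equally to a submatrix of $\Mh$ or to its transpose.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Regress(U,\mX_0)$}\label{alg:regress}
$\mX\gets\proj_U\mX_0$,\quad $q\gets400\theta$\;
\For{$K$ rounds}{
$\mQ\gets$ an orthonormal basis matrix of $U$\;
Drop each row $i$ with $\nt{\mQ_{i:}}^2>\theta$, and let $\mP$ be what remains of $\mQ$\;
$\mG\gets$ the entrywise median of $\frac1q\mP^\top[\Mh-\mX]_\Omega$ over $\lceil CL\rceil$ new batches $\Omega$ of rate $q$\;
$\mX\gets\mX+\mP\mG$,\quad $U\gets$ the column span of $\mP$\;
}
\Return{$\mX$}
\end{algorithm}

\begin{lemma}\label{lem:regress}
Let $\dim U\le k$, let $\mX_0$ be rank-$r$, and let $\zeta\ge\Delta$. Suppose that $\nf{(\mI-\proj_U)\Ms}\le\zeta$ and $\nf{\mX_0-\Ms}\le2^K\zeta$. Then Algorithm~\ref{alg:regress} drops at most $Ks$ rows and returns a rank-$k$ matrix $\mX$, and w.h.p.\ $\nf{\mX-\Ms}\le7\zeta$ on the remaining rows. If its batches hold $z$ entries in total, it takes time $O((z+Kmk)kL)$.
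\end{lemma}
\begin{proof}
Each round drops at most $s$ rows. Let $\mA=\proj_U\Ms$ for the initial $U$, and let $\mF=\Mh-\mA$, so that $\nf{\mF}\le2\zeta$. Restricted to the remaining rows, the columns of $\mA$ and $\mX$ always lie in the current $U$. We track $\mD=\mA-\mX$, whose initial Frobenius norm is at most $2^K\zeta$.

At the start of a round write $\mD=\mQ\mC$, so $\nf{\mC}=\nf{\mD}$. After the drop, the residual is $\mR=\Mh-\mX=\mP\mC+\mF$. The matrix $\frac1q\mP^\top\mR_\Omega$ has mean $\mP^\top\mR$, and the variances $w_{aj}$ of its entries satisfy
\[
\sum_{a,j}w_{aj}\le\frac1q\sum_{a,i,j}\mP_{ia}^2\mR_{ij}^2\le\frac\theta q\nf{\mR}^2=\frac{\nf{\mR}^2}{400}.
\]
By Chebyshev's inequality, entry $(a,j)$ is within $2\sqrt{w_{aj}}$ of its mean with probability at least $\frac34$. So w.h.p.\ every median is this close, and then $\nf{\mG-\mP^\top\mR}\le0.1\nf{\mR}$. The new value of $\mD$ is
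\[
\mP(\mC-\mG)=\mP(\mI-\mP^\top\mP)\mC-\mP\mP^\top\mF-\mP(\mG-\mP^\top\mR).
\]
The singular values of $\mP$ lie in $[0,1]$, so $\nop{\mP(\mI-\mP^\top\mP)}\le\max_{x\in[0,1]}x(1-x^2)<0.4$. The new $\mD$ therefore has Frobenius norm at most
\[
0.4\nf{\mC}+2\zeta+0.1(\nf{\mC}+2\zeta)=\tfrac12\nf{\mC}+2.2\zeta .
\]
After $K$ rounds $\nf{\mD}\le\zeta+4.4\zeta$. Adding $\nf{\mA-\Ms}\le\zeta$ proves the error bound. Each sampled entry costs $O(k)$ time, and the rest of a round costs $O(mk^2+mkL)$.
\end{proof}

\subsection{Filling in the matrix}\label{ssec:glue}

Given most rows and most columns of $\Ms$, we use the rows to express all columns in terms of the known ones. This step is deterministic and needs no samples.

\begin{lemma}\label{lem:glue}
Let $S$ omit at most $\alpha m$ rows and $T$ at most $\alpha n$ columns. Given rank-$k$ matrices $\mY$ and $\mY'$ with $\nf{\mY-\Ms_{S:}}\le\zeta$ and $\nf{\mY'-\Ms_{:T}}\le\zeta'$, we can compute in time $O(mk^2)$ a rank-$k$ matrix within $15\zeta/\beta^3+2\zeta'/\beta$ of $\Ms$ in Frobenius norm.
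\end{lemma}
\begin{proof}
Let $\proj$ project onto the span of the eigenvectors with negative eigenvalue of
\[
\mH=\mY_{:T}\mY_{:T}^\top-\tfrac{\beta^2}4\mY\mY^\top .
\]
Set $\mW=(\mI-\proj)\mY$ and $\mZ=(\mW_{:T})^\dagger\mW$. We return $\mY'\mZ$.

First, $\proj$ removes little. Since $\operatorname{Tr}(\proj\mH)\le0$, we have $\nf{\proj\mY_{:T}}\le\frac\beta2\nf{\proj\mY}$. The rows of $\proj\Ms_{S:}$ lie in the row span of $\Ms$, so Lemma~\ref{lem:regular} gives
\[
\beta\big(\nf{\proj\mY}-\zeta\big)\le\beta\nf{\proj\Ms_{S:}}\le\nf{\proj\Ms_{S,T}}\le\tfrac\beta2\nf{\proj\mY}+\zeta .
\]
Hence $\nf{\proj\mY}\le4\zeta/\beta$, and $\mD=\Ms_{S:}-\mW$ has $\nf{\mD}\le5\zeta/\beta$.

Second, $\mZ$ is bounded; this is Douglas's factorization argument \cite{Dou66}. The inequality $(\mI-\proj)\mH(\mI-\proj)\succeq0$ says that $\mW\mW^\top\preceq\frac4{\beta^2}\mW_{:T}\mW_{:T}^\top$. So the columns of $\mW$ lie in the column span of $\mW_{:T}$, which gives $\mW_{:T}\mZ=\mW$. Multiplying the inequality by $(\mW_{:T})^\dagger$ on the left and its transpose on the right gives $\nop{\mZ}\le2/\beta$.

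The columns of $\Ms_{:T}\mZ-\Ms$ lie in the column span of $\Ms$. By Lemma~\ref{lem:regular} again,
\[
\nf{\Ms_{:T}\mZ-\Ms}\le\frac1\beta\nf{\Ms_{S,T}\mZ-\Ms_{S:}}=\frac1\beta\nf{\mD_{:T}\mZ-\mD}\le\frac1\beta\cdot\frac3\beta\cdot\frac{5\zeta}\beta .
\]
Adding $\nf{(\mY'-\Ms_{:T})\mZ}\le2\zeta'/\beta$ proves the error bound. In an orthonormal basis of the column span of $\mY$, the matrices $\mY$, $\mH$ and $\mW$ have at most $k$ rows. So $\mZ$ and $\mY'\mZ$ can be found in factored form in time $O(mk^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fix}}\label{ssec:fixproof}

\begin{proof}
Let $U\subseteq\R^S$ be the column span of $\mX$. By hypothesis, some $T_0\subseteq T$ omits at most $\alpha n$ of the $n$ columns and satisfies $\nf{\mX_{:T_0}-\Ms_{S,T_0}}\le\xi$. The rows of $(\mI-\proj_U)\Ms_{S:}$ lie in the row span of $\Ms$, so Lemma~\ref{lem:regular} gives
\[
\nf{(\mI-\proj_U)\Ms_{S:}}\le\tfrac1\beta\nf{(\mI-\proj_U)\Ms_{S,T_0}}\le\xi/\beta .
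\]
Run $\Regress(U,[\mX_0]_{S:})$ on $\Mh_{S:}$; this does not require knowing $T_0$. By Lemma~\ref{lem:regress} we obtain $\mY$ with $\nf{\mY-\Ms_{S':}}\le7\xi/\beta$, where $S'$ omits at most $\frac{\alpha n}2+Ks\le\alpha m$ rows.

Let $V\subseteq\R^n$ be the row span of $\mY$. The same argument on the other side gives
\[
\nf{\Ms(\mI-\proj_V)}\le\tfrac1\beta\nf{\Ms_{S':}(\mI-\proj_V)}\le7\xi/\beta^2 .
\]
Run $\Regress(V,\mX_0^\top)$ on all of $\Mh^\top$ and transpose the result. We obtain $\mY'$ with $\nf{\mY'-\Ms_{:T'}}\le49\xi/\beta^2$, where $T'$ omits at most $Ks\le\alpha n$ columns.

Lemma~\ref{lem:glue} turns $\mY$ and $\mY'$ into a matrix within $105\xi/\beta^4+98\xi/\beta^3\le203\xi/\beta^4$ of $\Ms$. Return its best rank-$r$ approximation, whose error is at most $406\xi/\beta^4$. The two regressions use all the batches and dominate the runtime.
\end{proof}

\section{Matrix completion algorithms}

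\subsection{Main result}

A \emph{phase} consists of $K$ calls to $\Descent$ and one call to $\Fix$. The rates of its batches are known in advance, and they sum to
\[
p_1=3KC\theta L+800K\lceil CL\rceil\theta=\Theta\Big(\frac{rK^4L}{\alpha n}\Big).
\]
The algorithm runs as many phases as its samples allow.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\mathsf{MatrixCompletion}(\mathcal O_p(\Mh),p,r,\alpha,\beta,\Delta,\delta)$}\label{alg:main}
\lIf{$p=1$}{\Return{$\Denoise(\Mh,r)$}}
$J\gets\lfloor p/p_1\rfloor$,\quad $\mX_0\gets\mathbf 0$\;
Split the observations into batches for $J$ phases (Lemma~\ref{lem:split})\;
\For{$j=J-1,\dots,1,0$}{
$\xi\gets2^j\cdot50\Delta$,\quad $\mX\gets\mX_0$\;
\lFor{$t=1,\dots,K$}{$\mX\gets\Descent(\mX,2^{K+1-t}\xi,t)$, on the rows and columns of $\mX$}
$\mX_0\gets\Fix(\mX,\mX_0)$\;
}
\Return{$\mX_0$}
\end{algorithm}

\begin{theorem}\label{thm:main}
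Let $\Ms\in\R^{m\times n}$, $m\ge n$, be rank-$r$ with $(\alpha,\beta)$-regular row and column spans. Let $\Mh=\Ms+\mN$ with $\nf{\mN}\le\Delta$, and let $\delta\in(0,1)$. Let $K=O(\log\frac2\beta)$ and $L=\log\frac{2m}\delta$ be as in \eqref{eq:params}, and let $\Lambda=\lceil\log_2(2+\nf{\Ms}/\Delta)\rceil$. Suppose that, for a sufficiently large universal constant $C_0$,
\begin{equation}\label{eq:p}
p\ge\min\Big\{1,\ C_0\,\frac{r}{\alpha n}\,K^4L\Lambda\Big\}.
\end{equation}
Algorithm~\ref{alg:main} makes one call to $\mathcal O_p(\Mh)$. With probability at least $1-\delta$, it runs in time $O(pmn\cdot rKL)$ and returns $\mathbf U\in\R^{m\times r}$ and $\mathbf V\in\R^{n\times r}$ with
\[
\nf{\mathbf U\mathbf V^\top-\Ms}\le25000\,\Delta/\beta^4 .
\]
With equality in \eqref{eq:p}, the time is $O(\frac{mr^2}{\alpha}K^5L^2\Lambda)$.
\end{theorem}
\begin{proof}
If $p=1$, apply Lemma~\ref{lem:denoise} with $\mA=\Ms$, $\mF=\mN$ and $\mG=\mathbf 0$. Otherwise $p_1\Lambda\le p<1$. Hence $J\ge\Lambda$, and the standing assumption $CK\theta L\le1$ holds. Also $JK\theta\le p$, so
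\begin{equation}\label{eq:count}
JKk\le ps\le pn .
\end{equation}

We claim that each phase starts with $\nf{\mX_0-\Ms}\le2^K\xi$. For the first phase this follows from $J\ge\Lambda$. Suppose it holds for some phase. Every call to $\Descent$ has $\eps\ge2\xi\ge100\Delta$, so Proposition~\ref{prop:descent} applies $K$ times in succession. At most $\frac{\alpha n}2$ rows and $\frac{\alpha n}2$ columns are dropped, and the resulting $\mX$ is rank-$k$ and $(\xi,Ks)$-close to the remaining submatrix of $\Ms$. By Proposition~\ref{prop:fix}, the new $\mX_0$ is rank-$r$ and has error at most $500\xi/\beta^4\le2^K\cdot\frac\xi2$. This is the claim for the next phase. The last phase has $\xi=50\Delta$, which gives the stated error.

The oracle's output and the batches each hold at most $pmn$ entries in expectation, and $pmn\ge CL$. So w.h.p.\ they hold $O(pmn)$ entries. There are at most $1/\theta\le n$ batches, so splitting takes time $O(pmnL)$. By Propositions~\ref{prop:descent} and~\ref{prop:fix} and \eqref{eq:count}, the phases take time $O((pmn+JKmk)kL)=O(pmn\cdot rKL)$. Finally, \eqref{eq:count} shows that we have used $O(n)$ high-probability statements, so all hold with probability at least $1-\delta$.
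\end{proof}

\subsection{Consequences}

In \cite{KLL23}, an $r$-dimensional subspace of $\R^d$ is called \emph{$(\alpha,\beta,\mu)$-standard} if it is $(\alpha,\beta)$-regular and all but $\alpha d/3$ coordinates have leverage at most $\mu r/d$. Below, logarithms in complexity bounds are read as at least $1$.

\begin{corollary}[{\cite[Theorem 3]{KLL23}}]\label{cor:source}
Let $\Ms$ have rank $r$ and $(\alpha,\beta,\mu)$-standard row and column spans. Put $\mathcal L=\log\frac m{\alpha\beta\delta}$ and $\Lambda'=\log\frac{m\nop{\Ms}}{\Delta\beta\delta}$. With probability at least $1-\delta$, one call to $\mathcal O_p(\Mh)$ yields a rank-$r$ factorization with Frobenius error $O(r^{1.5+o(1)}\beta^{-9}\Delta)$, where $p$ and the runtime are respectively
\[
O\Big(\frac{r^{1+o(1)}\mu}{\alpha\beta^{2+o(1)}n}\,\mathcal L^6\log\frac{n\nop{\Ms}}\Delta\Big)
\qquad\text{and}\qquad
O\Big(\frac{mr^{2+o(1)}\mu^2}{\alpha\beta^{4+o(1)}}\big(\mathcal L^6\Lambda'+\mathcal L^{2.5}(\Lambda')^2\big)\Big).
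\]
\end{corollary}
\begin{proof}
Let $\mQ$ be an orthonormal basis matrix of the column span, and let $S$ be its rows of leverage at most $\mu r/m$. Lemma~\ref{lem:regular} gives $\beta^2r\le\nf{\mQ_{S:}}^2\le\mu r$, so $\mu/\beta^2\ge1$. Apply Theorem~\ref{thm:main} with equality in \eqref{eq:p}. We have $K,L=O(\mathcal L)$, so $K^4L=O(\mathcal L^5)$ and $K^5L^2=O(\mathcal L^6\log\frac2\beta)$; the factor $\log\frac2\beta$ is absorbed by $\beta^{-o(1)}$. Since $\nf{\Ms}\le\sqrt n\nop{\Ms}$, we also have $\Lambda=O(\log\frac{n\nop{\Ms}}\Delta)=O(\Lambda')$.
\end{proof}

\begin{corollary}\label{cor:incoherent}
Let $\Ms$ have rank $r$ and $\mu$-incoherent row and column spans. With probability at least $1-\delta$, Algorithm~\ref{alg:main} attains error $O(\Delta)$ with $p=O(\mu r^2L\Lambda/n)$, in time $O(\mu mr^3L^2\Lambda)$.
\end{corollary}
\begin{proof}
As in \eqref{eq:leverage}, any $\frac{3d}{4\mu r}$ coordinates carry at most $\frac34$ of the squared norm of a vector in a $\mu$-incoherent subspace of $\R^d$. By Lemma~\ref{lem:regular}, both spans are $(\frac3{4\mu r},\frac12)$-regular.
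\end{proof}

\begin{remark}[Choosing $p$]
\normalfont
Algorithm~\ref{alg:main} is told the rate $p$ and needs no estimate of $\nf{\Ms}$. If it must choose $p$ itself, a pilot batch of rate $\min\{1,\frac L{\alpha m}\}$ suffices. Let $v\ne0$ be a longest column of $\Ms$. By Lemma~\ref{lem:regular}, more than $\alpha m$ of its entries have magnitude at least $\beta\nt v/\sqrt m\ge\beta\nf{\Ms}/m$. The pilot misses all of them with probability at most $e^{-L}\le\delta/2$. Otherwise the largest observed magnitude $a$ satisfies
\[
\nf{\Ms}\le\tfrac m\beta(a+\Delta)\le\tfrac m\beta\big(\nf{\Ms}+2\Delta\big),
\]
which also holds when $\Ms=\mathbf 0$. Using the middle quantity in place of $\nf{\Ms}$ adds $O(\mathcal L)$ to $\Lambda$. The bounds of Corollary~\ref{cor:source} still hold, since $K^4L\mathcal L=O(\mathcal L^6)$ and $K^5L^2\mathcal L=O(\mathcal L^6\log^2\frac2\beta)$.
\end{remark}

\begin{thebibliography}{CLM+15}
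\small

\bibitem[CCZ16]{CCZ16} T.~Cai, T.~T.~Cai, and A.~Zhang. Structured matrix completion with applications to genomic data integration. \emph{J. Amer. Statist. Assoc.}, 111, 2016.

\bibitem[CLM+15]{CLM15} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015. arXiv:1408.5099.

\bibitem[CLY26]{CLY26} J.-F.~Cai, X.~Lu, and J.~You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

\bibitem[CP10]{CP10} E.~J.~Cand\`es and Y.~Plan. Matrix completion with noise. \emph{Proc. IEEE}, 98, 2010.

\bibitem[CR09]{CR09} E.~J.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9, 2009.

\bibitem[Dou66]{Dou66} R.~G.~Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17, 1966.

\bibitem[GTZ97]{GTZ97} S.~A.~Goreinov, E.~E.~Tyrtyshnikov, and N.~L.~Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 261, 1997.

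\bibitem[Har14]{Har14} M.~Hardt. Understanding alternating minimization for matrix completion. In \emph{FOCS}, 2014. arXiv:1312.0925.

\bibitem[Har26]{Har26} E.~Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

\bibitem[HH21]{HH21} K.~Hamm and L.~Huang. Perturbations of CUR decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 42, 2021. arXiv:1908.08101.

\bibitem[HMT11]{HMT11} N.~Halko, P.-G.~Martinsson, and J.~A.~Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.

\bibitem[JMD10]{JMD10} P.~Jain, R.~Meka, and I.~S.~Dhillon. Guaranteed rank minimization via singular value projection. In \emph{NeurIPS}, 2010.

\bibitem[JN15]{JN15} P.~Jain and P.~Netrapalli. Fast exact matrix completion with finite samples. In \emph{COLT}, 2015.

\bibitem[JNS13]{JNS13} P.~Jain, P.~Netrapalli, and S.~Sanghavi. Low-rank matrix completion using alternating minimization. In \emph{STOC}, 2013. arXiv:1212.0467.

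\bibitem[KLL+23]{KLL23} J.~A.~Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian. Matrix completion in almost-verification time. In \emph{FOCS}, 2023. arXiv:2308.03661 (whose numbering we follow).

\bibitem[KLL+24]{KLL24} J.~A.~Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian. Semi-random matrix completion via flow-based adaptive reweighting. In \emph{NeurIPS}, 2024.

\bibitem[KMO10]{KMO10} R.~H.~Keshavan, A.~Montanari, and S.~Oh. Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory}, 56, 2010. arXiv:0901.3150.

\bibitem[MSS15]{MSS15} A.~W.~Marcus, D.~A.~Spielman, and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182, 2015.

\bibitem[Rec11]{Rec11} B.~Recht. A simpler approach to matrix completion. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem[Tro15]{Tro15} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

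\end{thebibliography}
\end{document}
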